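# Shared-Endpoint Correlations and the Limits of Detection for Gaussian Process Flows on Complete Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Importance Statement

Claims of hierarchy in a network are usually tested against a null model with independent edges. When vertex attributes generate the flow, the expected degree of hierarchy is set by the correlation between edges that share an endpoint. It is therefore natural to test the null by estimating that correlation. We determine how far any test can improve on this one, for standard Gaussian process flows on complete graphs. The answer depends on the number of attributes. With many attributes, no asymptotic improvement is possible. With few, a second statistic detects flows whose correlation is far too small to measure.

## 2 Abstract

Richland and Strang computed the shared-endpoint correlation $\rho$ of Gaussian process flows and called for tests based on their results. We find the asymptotically optimal error for testing such a flow against independent Gaussian edges. We assume a complete graph on $n$ vertices, isotropic Gaussian attributes, and a squared exponential (SE) or fixed Matérn kernel. The formula holds uniformly over the attribute dimension $T$ and the roughness. It depends on two numbers: $n^{3/2}\rho$, and the expected number of unusually similar vertex pairs.

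The empirical correlation separates the hypotheses exactly when $\rho\gg n^{-3/2}$. For fixed $T$, the true threshold is $n^{-2}(\log n)^{-T/2}$ for the SE kernel and $n^{-2}(\log n)^{-T}$ for Matérn kernels. At the scale $\rho\asymp n^{-3/2}$ there is a sharp transition at $T=\tau_*\log n$, where $\tau_*\approx6.73$ for the SE kernel and $\tau_*\approx2.46$ for every Matérn kernel. Above it, $\rho$ asymptotically determines the entire law of the flow, and the correlation test is optimal. Below it, the optimal error vanishes while that of the correlation test does not.

## 3 Background

### 3.1 Edge Flows and Null Models

An edge flow on the complete graph is a skew-symmetric array $(F_{ij})_{i,j\le n}$. In a trait-performance model, $F_{ij}=f(X_i,X_j)$ for i.i.d. attributes $X_i$ and a skew-symmetric function $f$. Strang, Abbott and Thomas [1] showed that such a flow has covariance $\sigma^2(I+\rho A)$. Here $A$ is the signed edge-adjacency matrix, and
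$$\sigma^2=\mathbb E[F_{12}^2],\qquad \rho=\sigma^{-2}\,\mathbb E[F_{12}F_{13}].$$
The matrix $A$ has eigenvalue $n-2$ on the $(n-1)$-dimensional space of transitive flows, and $-2$ on the cyclic flows. Thus $\rho$ fixes the expected balance between hierarchy and circulation.

Our null model $Q$ draws the $F_{ij}$, $i<j$, independently from $\mathcal N(0,1)$.

### 3.2 Gaussian Process Flows

The alternative $P$ is the isotropic model of Richland and Strang [2]. Draw $X_i\sim\mathcal N(0,r^2I_T)$, where $r$ is the *roughness*. Independently, draw a centered Gaussian process $\mathcal U$ on $\mathbb R^{2T}$ with covariance $h(|z-z'|)$. Set
$$F_{ij}=f(X_i,X_j),\qquad f(x,y)=\big(\mathcal U(x,y)-\mathcal U(y,x)\big)/\sqrt2 .$$
Throughout, $h$ is one fixed kernel, either
$$h(d)=e^{-d^2/2}\quad\text{(SE)}\qquad\text{or}\qquad h(d)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\,d)^\nu\,\mathrm K_\nu(\sqrt{2\nu}\,d)\quad\text{(Matérn, }\nu>0).$$
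Put $\beta=2$ in the first case and $\beta=1$ in the second. Both $T$ and $r$ may depend on $n$.

Only the flow is observed. The *risk* of a test is the sum of its two error probabilities. The smallest possible risk is
$$R_n=1-d_{\rm TV}(P,Q).$$

### 3.3 Earlier Work on Detection

Tests of hierarchy based on the spread of vertex scores go back to Kendall and Babington Smith [3]. The correlation test below is their analog for real-valued flows. The analysis in [2] gives $\rho$ as a function of $h$, $r$ and $T$, and leaves testing open.

The closest exact results concern other models. For independent observations from a sparse Gaussian mixture, Ingster [4] found the detection boundary and limiting errors; see also [5]. Our formula has the form that those results suggest. Tests for covariance structure from independent samples are studied in [6, 7]. Bubeck, Ding, Eldan and Rácz [8] located the dimension at which a dense geometric graph becomes undetectable. Mao and Wee [9] obtained limiting errors at that threshold, with extensions to kernel matrices. In our problem the kernel matrix is hidden, and enters only through the covariance of a single observed flow.

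We borrow several tools. Truncated second moments are used in [4, 10]. Identifying a likelihood ratio by matching its second moment follows [11]. The size of the largest sample correlation is due to Jiang [12], and combining a sum statistic with a screen for extremes is a known device [13].

### 3.4 Outline and Aims

Our main aim is a lower bound on the risk of every test, with the exact constant. The obstacle is that similarities between vertices are dependent. In particular, vertices near the center of the attribute distribution are unusually similar to many others. We show that, asymptotically, neither these vertices nor the clusters they form help a test. Section 4 states the results. Section 6 contains the proofs.

## 4 Results

### 4.1 The Correlation Test

Define
$$\hat\sigma^2=\frac{1}{n(n-1)}\sum_{i\ne j}F_{ij}^2,\qquad \hat K_{ij}=\frac{1}{(n-2)\hat\sigma^2}\sum_{k\ne i,j}F_{ik}F_{jk},\qquad \hat\rho=\binom n2^{-1}\sum_{i<j}\hat K_{ij}.$$
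The statistic $\hat K_{ij}$ measures how similarly $i$ and $j$ perform against the other vertices. Its average $\hat\rho$ is the empirical shared-endpoint correlation. Put
$$\theta_n=n^{3/2}\rho/\sqrt2,\qquad \hat\theta=n^{3/2}\hat\rho/\sqrt2 .$$
A *correlation test* rejects $Q$ when $\hat\theta$ exceeds a threshold. Let $\Phi$ be the standard normal distribution function.

> **Result 1. [Risk of the Correlation Test]** If $\theta_n\to\theta\in[0,\infty]$, then the smallest risk of a correlation test tends to $2\Phi(-\theta/2)$.

**Proof Outline:** The statistic $\hat\theta$ is essentially the standardized sum of squared vertex scores. For finite $\theta$, it converges to $\mathcal N(0,1)$ under $Q$ and to $\mathcal N(\theta,1)$ under $P$. See Section 6.2.1. ∎

### 4.2 The Optimal Risk

Let $K_{ij}=h(|X_i-X_j|)$ and $t=2\sqrt{\log n}$. Call $i$ and $j$ *twins* if $\sqrt n\,K_{ij}>t$. The expected number of twin pairs is
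$$\lambda_n=\binom n2\Pr\big(\sqrt n\,K_{12}>t\big).$$
For a standard normal $G$, define
$$\Psi(\theta,\lambda)=\mathbb E\min\{1,e^{\theta G-\theta^2/2-\lambda}\}=\Phi\Big(-\frac\theta2-\frac\lambda\theta\Big)+e^{-\lambda}\,\Phi\Big(-\frac\theta2+\frac\lambda\theta\Big).$$
This function extends continuously to $[0,\infty]^2$. It equals $e^{-\lambda}$ at $\theta=0$, and vanishes if either argument is infinite.

> **Theorem 1. [Optimal Risk]** For the model of Section 3.2,
> $$\sup_{T\ge1,\ r>0}\big|R_n-\Psi(\theta_n,\lambda_n)\big|\longrightarrow0 .$$
> Along any sequence on which $(\theta_n,\lambda_n)$ converges in $[0,\infty]^2$, the limiting risk is attained, for suitable $\gamma_n$, by rejecting $Q$ when
> $$\hat\theta>\gamma_n\qquad\text{or}\qquad\sqrt n\,\max_{i<j}\hat K_{ij}>t+1. \tag{1}$$

**Proof Outline:** The maximum in (1) finds twins when they exist, and they are absent with probability close to $e^{-\lambda_n}$. When they are absent, a truncated second moment shows that the likelihood ratio is asymptotically a function of $\hat\theta$ alone. The main step orders the vertices by distance from the origin and bounds each vertex's total squared similarity to its predecessors. See Sections 6.2.2 and 6.2.3. ∎

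The lower bound applies to tests that know every parameter, including the scale of the flow. The test (1) is scale invariant, so an unknown scale costs nothing asymptotically.

### 4.3 Fixed Dimension

> **Result 2. [Detection Threshold for Fixed $T$]** Fix $T$, and let $\omega_T$ be the volume of the unit ball in $\mathbb R^T$. Put $\ell_n=\sqrt{\log n}$ for the SE kernel and $\ell_n=(\log n)/\sqrt{8\nu}$ for the Matérn kernel. If
> $$\frac{\omega_T\,n^2\rho\,\ell_n^{\,T}}{2\int_{\mathbb R^T}h(|x|)\,dx}\longrightarrow\lambda\in[0,\infty],$$
> then $R_n\to e^{-\lambda}$.

**Calculation Outline:** The displayed quantity has the same limit as $\lambda_n$. See Section 6.3.1. ∎

So, in fixed dimension, the correlation test misses the detection threshold for $\rho$ by a factor of order $\sqrt n\,\ell_n^{\,T}$.

### 4.4 The Critical Dimension

Let $\mathcal I(x)=x-1-\log x$. For $x\in(0,1)$, put
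$$\tau(x)=\frac{3}{\mathcal I(x)+2(1-x)/\beta},\qquad x_0(x)=x\left(\frac{\beta}{2\tau(x)(1-x)}\right)^{2/\beta}.$$
The equation $\tau(x)\,\mathcal I(x_0(x))=4$ has a unique root $x_*$. Set $\tau_*=\tau(x_*)$. Numerically, $\tau_*\approx6.73$ for the SE kernel and $\tau_*\approx2.46$ for all Matérn kernels.

> **Theorem 2. [Critical Dimension]** Suppose that $\theta_n\to\theta\in(0,\infty)$ and $T/\log n\to\tau\in[0,\infty]$. Let $P_\rho=\mathcal N(0,I+\rho A)$.
>
> 1. If $\tau>\tau_*$, then $d_{\rm TV}(P,P_\rho)\to0$ and $R_n\to2\Phi(-\theta/2)$. The best correlation test is asymptotically optimal.
> 2. If $\tau<\tau_*$, then $d_{\rm TV}(P,P_\rho)\to1$ and $R_n\to0$. The best correlation test still has limiting risk $2\Phi(-\theta/2)$.

**Proof Outline:** Laplace's method gives $\lambda_n\to0$ in the first case and $\lambda_n\to\infty$ in the second. See Section 6.3.2. ∎

## 5 Discussion

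The table collects the thresholds.

| | SE | Matérn |
|---|---|---|
| Scale of $\rho$ seen by the correlation test, any $T$ | $n^{-3/2}$ | $n^{-3/2}$ |
| Scale of $\rho$ seen by the best test, fixed $T$ | $n^{-2}(\log n)^{-T/2}$ | $n^{-2}(\log n)^{-T}$ |
| Critical dimension when $\rho\asymp n^{-3/2}$ | $\approx6.73\log n$ | $\approx2.46\log n$ |

Richland and Strang identify two ways to make $\rho$ small: increase the roughness, or increase the dimension. Our results separate them. High dimension spreads a weak similarity over many pairs, and $\rho$ then captures all of the detectable structure. Roughness in low dimension concentrates the similarity on a few pairs, which remain visible after $\rho$ has become unmeasurable.

The lower bound also holds when only a subgraph, or only the signs of the flow, are observed. We do not claim that it is sharp there. Our proof uses isotropic Gaussian attributes, and the anisotropic models of [2] remain open.

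## 6 Appendices

### 6.1 Supplementary Estimates

Constants $c,C>0$ may depend on the kernel and on any assumed bounds for $\theta_n$ and $\lambda_n$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_4$ are Schatten norms, so $\|\cdot\|_2$ is the Frobenius norm. We use four standard properties of our kernels.

- **(K1)** $h$ is a probability mixture of the functions $e^{-sd^2}$, $s>0$. So $h$ is strictly decreasing, is convex in $d^2$, and satisfies $h(d)^2\le h(\sqrt2d)$.
- **(K2)** As $d\to\infty$, $-h'(d)/h(d)\sim d$ for the SE kernel, and $-h'(d)/h(d)\to\sqrt{2\nu}$ for the Matérn kernel. In particular, $-\log h(d)\sim c\,d^\beta$.
- **(K3)** $h(\sqrt{d^2+e^2})\le C\,(h(d)h(e))^{0.7}$. This is immediate for the SE kernel. For the Matérn kernel it follows from (K2), since $0.7<1/\sqrt2$.
- **(K4)** As $d\to0$, $(1-h(d))/(1-h(\sqrt2d))\to2^{-\min(\nu,1)}<1$, with $\nu=\infty$ for the SE kernel.

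Write $D_{ij}=|X_i-X_j|$, $D=D_{12}$, $\bar D^2=\mathbb ED^2=2r^2T$, and $q=\mathbb EK_{12}$. Put $H(ik,jl)=h\big((D_{ik}^2+D_{jl}^2)^{1/2}\big)$. Given the attributes $X$, the flow is centered Gaussian with covariance
$$\Sigma_{ij,kl}=H(ik,jl)-H(il,jk). \tag{2}$$
Each entry of $\Sigma-I$ is at most, in absolute value, the largest $K_{ab}$ over distinct endpoints $a,b$ of the two edges. Its expected absolute value is therefore at most $6q$.

> **Lemma 1. [Correlation and Mean Similarity]** Uniformly in $T$ and $r$,
> $$\mathbb E(K_{12}K_{13})^{0.7}\le q^{4/3},\qquad \mathbb E(\hat\sigma^2-1)^2\le C(n^{-2}+q),\qquad \mathbb EF_{12}^4\le C\sigma^4 .$$
> If $\rho\to0$, then $\sigma^2\to1$ and $\rho/q\to1$.

**Proof:** The Gaussian vectors $X_1-X_2$ and $X_1-X_3$ have correlation $1/2$. Hypercontractivity [14] bounds the expected product of functions of these vectors by the product of their $L^{3/2}$ norms. Here this gives $(\mathbb EK_{12}^{1.05})^{4/3}\le q^{4/3}$. The second bound follows from Wick's formula and the remark after (2).

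Let $v(d)=1-h(\sqrt2d)$, so that $\sigma^2=\mathbb Ev(D)$. By (K1),
$$\min(1,D^2/\bar D^2)\le v(D)/v(\bar D)\le\max(1,D^2/\bar D^2).$$
The variable $D^2/\bar D^2\sim\chi^2_T/T$ has bounded second moment, and lies in $[1/4,4]$ with probability at least $c$. Hence $\sigma^2\asymp v(\bar D)$ and $\mathbb EF_{12}^4=3\,\mathbb Ev(D)^2\le C\sigma^4$.

By (2) and convexity,
$$\sigma^2\rho=q-\mathbb EH(12,13)\ge\mathbb E[h(D)-h(\sqrt2D)].$$
If $\bar D$ stays bounded, then by (K4) the right side is at least a constant times $v(\bar D)$. So $\rho\to0$ forces $\bar D\to\infty$, and then $q\to0$ and $\sigma^2\to1$. Finally, $\mathbb EH(12,13)\le Cq^{4/3}$ by (K3). ∎

For $d^2=x\bar D^2$ with $0<x\le1$, put $b(d)=e^{-T\mathcal I(x)/2}$.

> **Lemma 2. [Short Edges]** Let $0<d\le\bar D$.
>
> (a) $\Pr(D\le d)\ge cT^{-1/2}b(d)$.
>
> (b) For a fixed graph with $e$ edges, the probability that $D_{ij}\le d$ on every edge is at most $b(d)^\alpha$, where $\alpha=4e^2/(2e+\sum_i\deg(i)^2)$. Thus $\alpha=1$ for an edge, $\alpha=8/5$ for a two-edge path, and $\alpha=8/3$ for a four-cycle or a six-edge star.
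>
> (c) For every $y\in\mathbb R^T$, $\Pr(|X_1|\le|y|,\ |X_1-y|\le d)\le b(d)^{2/3}$.

**Proof:** Rescale so that $r=1$.

(a) We have $\Pr(\chi^2_T\le Tx)\ge(Tx/2)^{T/2}e^{-Tx/2}/\Gamma(T/2+1)$. Apply Stirling's formula.

(b) The sum of the squared edge lengths is a combination of independent $\chi^2_T$ variables whose weights $w_k$ are the Laplacian eigenvalues. Put $\bar w=\sum w_k^2/\sum w_k$, so that $\alpha\bar w=2e$. Jensen's inequality gives
$$\sum_k\frac{w_k}{1+sw_k}\ge\frac{2e}{1+s\bar w}.$$
Integrating in $s$ gives $\sum_k\log(1+sw_k)\ge\alpha\log(1+s\bar w)$. Chernoff's bound on the probability is then
$$\exp\{\tfrac12T\alpha\,[s\bar wx-\log(1+s\bar w)]\}.$$
Take $s\bar w=1/x-1$.

(c) For $v\ge0$ and $u=v+v^2$, completing the square gives
$$\mathbb E\exp\{-\tfrac u2|X_1-y|^2-\tfrac v2(|X_1|^2-|y|^2)\}=(1+v)^{-T}.$$
So the probability is at most $e^{-Tg}$, where $g=\log(1+v)-xu$. Choose $v$ so that $1/x=(1+v)(1+2v)$. As a function of $x$, $g$ then satisfies $g(1)=0$ and
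$$g'(x)=-v-v^2\le-v-\tfrac23v^2=\mathcal I'(x)/3 .$$
Hence $g\ge\mathcal I/3$ on $(0,1]$. ∎

For $i\ne j$, put $\mu_{ij}=\sqrt nK_{ij}$. For $0<u<\sqrt n$, define $d_u$ by $\sqrt n\,h(d_u)=u$. Write $p_u=\Pr(\mu_{12}>u)$ and $b_u=b(d_u)$. Put $u_0=n^{-0.95}$.

> **Lemma 3. [Tails of the Similarity]** Suppose that $\theta_n$ is bounded. For large $n$:
>
> (a) If $u\ge u_0$, then $d_u<\bar D$ and $b_u\le e^{-cT}$. Moreover, $b_u\le Cp_u\sqrt{\log(1/p_u)}\le n^{-1+o(1)}/u$.
>
> (b) If $1\le u\le v\le2t$, then $p_u\le(v/u)^Cp_v+n^{-3}$.
>
> (c) If $u\ge1$ and $p_u=O(n^{-2})$, then $\Pr(\max\mu_{ij}\le u)=\exp\{-\binom n2p_u\}+o(1)$.
>
> (d) If $\lambda_n$ is also bounded, then $b_1\le n^{-2}(\log n)^C$, and $b_u\le n^{-1.53}u^{-9/4}$ for $u_0\le u\le t$.

**Proof:** (a) By Lemma 1, $q=O(n^{-3/2})$. Convexity gives $h(\bar D)\le q$, whereas $h(d_u)\ge n^{-1.45}$. By (K2), $d_u^2\le0.98\bar D^2$, so $b_u\le e^{-cT}$. Since $p_u\le b_u$, this gives $T\le C\log(1/p_u)$. Now use Lemma 2(a) and Markov's bound $p_u\le C/(nu)$.

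(b) If $T>C_0\log n$ for a large $C_0$, then $p_u\le n^{-3}$ by (a). Otherwise, use (K2) to get $\log(d_u/d_v)\le C\log(v/u)/\log n$. The Gaussian density decreases radially, so $p_u\le(d_u/d_v)^Tp_v$.

(c) Indicators of disjoint pairs are independent. The Chen–Stein bound [15, Theorem 1] therefore bounds the error by $n^3\big(p_u^2+\Pr(\mu_{12}>u,\mu_{13}>u)\big)$. By (a) and Lemma 2(b), this is at most $n^{3-16/5+o(1)}$.

(d) The bound on $b_1$ follows from (a) and (b), and it covers $1\le u\le t$. For smaller $u$, write $b_{n^{-a}}=n^{-\phi(a)}$. We know that
$$\phi(0)\ge2-o(1),\qquad\phi(a)\ge1-a-o(1).$$
It suffices to show that $\phi(a)\ge1.54-2.25a-o(1)$. For $a\ge1/2$, the second inequality does this.

For $a\le1/2$ we interpolate. Let $J(y)=\mathcal I(e^{-y})$. The function $\sqrt J$ is concave on $y\ge0$, because $2JJ''\le(J')^2$ reduces to $y\le\sinh y$. So $\sqrt{-\log b(d)}$ is concave in $\log d$. By (K2),
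$$\log(d_{n^{-a}}/d_1)=\beta^{-1}\log(1+2a)+o(1).$$
Interpolating between $a=0$ and $a=1/2$ gives
$$\phi(a)\ge g(a)-o(1),\qquad g(a)=2\big(1-\log_4(1+2a)\big)^2 .$$
The function $g$ is convex on $[0,1/2]$, with $g(0.32)>0.827$ and $-2.27<g'(0.32)<-2.25$. Its tangent at $0.32$ lies above $1.54-2.25a$ on that interval. ∎

### 6.2 Supplementary Proofs

#### 6.2.1 Proof of Result 1

Define the scores $Y_k=(n-1)^{-1/2}\sum_iF_{ki}$, and let $S=(|Y|^2-n)/\sqrt{2n}$. Expanding the squares gives
$$|Y|^2=n\hat\sigma^2\big(1+(n-2)\hat\rho\big).$$
So $\hat\theta-S\to0$ in probability whenever $S$ is tight and $\hat\sigma^2=1+o_P(n^{-1/2})$. Under $Q$, $|Y|^2\sim\frac n{n-1}\chi^2_{n-1}$. Hence both $S$ and $\hat\theta$ converge to $\mathcal N(0,1)$.

**Finite $\theta$.** Lemma 1 gives $\hat\sigma^2=1+O_P(n^{-3/4})$. By (2), $(n-1)\operatorname{Cov}(Y\mid X)=C^+-C^-$, where
$$C^+_{kl}=\sum_{i,j}H(kl,ij),\qquad C^-_{kl}=\sum_{i,j}H(kj,il).$$
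Let $s_k=\sum_jK_{kj}^{0.7}$, including $j=k$. Lemma 1 gives $\mathbb Es_k^2\le2+2nq+2n^2q^{4/3}=O(1)$.

By (K3), $C^-_{kl}\le Cs_ks_l$, so the trace and Frobenius norm of $C^-$ are $O_P(n)$. Also $C^+_{kl}\le CK_{kl}^{0.7}\sum_is_i$. So the off-diagonal part of $C^+$ has Frobenius norm $O_P(n^{5/4})$.

Each diagonal entry of $C^+$ equals $n+\sum_{i\ne j}K_{ij}$. Minkowski's inequality and Lemmas 2(b) and 3(a) give
$$\big\|\mathbb E[K_{12}\mid X_1]\big\|_{L^2}\le n^{-1/2}\Big(u_0+\int_{u_0}^{\sqrt n}b_u^{4/5}\,du\Big)\le n^{-1.2+o(1)} .$$
Thus $\sum_{i\ne j}K_{ij}$ has variance at most $2n^2q+n^{0.6+o(1)}=o(n)$. It follows that
$$\operatorname{tr}\operatorname{Cov}(Y\mid X)=n+\sqrt{2n}\,\theta+o_P(\sqrt n),\qquad\|\operatorname{Cov}(Y\mid X)-I\|_2=o_P(\sqrt n).$$

Given $X$, write $|Y|^2=\sum c_iG_i^2$ with independent standard normal $G_i$. The sum $\sum(c_i-1)(G_i^2-1)$ is $o_P(\sqrt n)$. Therefore
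$$\text{the law of $S$ given $X$ converges weakly to }\mathcal N(\theta,1),\text{ in probability.} \tag{3}$$
The best limiting risk is $\inf_\gamma[\Phi(-\gamma)+\Phi(\gamma-\theta)]=2\Phi(-\theta/2)$.

**Infinite $\theta$.** Let $g(x)=\mathbb E[f(x,X_1)\mid f]$, and take function norms with respect to the attribute law. Given $f$, the quantity $\hat\sigma^2\hat\rho$ is a U-statistic with kernel $f(x,y)f(x,w)$ and mean $\|g\|_{L^2}^2$. We claim that its expected conditional variance is $o(\sigma^4\rho^2)$. By passing to subsequences, there are two cases.

If $\rho$ is bounded below, the expected variance is at most $C\,\mathbb EF_{12}^4/n$, and Lemma 1 applies.

If $\rho\to0$, let $\kappa=\mathbb E[F_{12}F_{23}F_{34}F_{41}\mid f]$. This is the fourth power of the Schatten 4-norm of $f$ as an integral operator. Hoeffding's decomposition bounds the conditional variance by a constant times
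$$\frac{\|g\|_{L^4}^4+\kappa^{1/2}\|g\|_{L^2}^2}{n}+\frac{\|f\|_{L^4}^2\|g\|_{L^4}^2+\kappa}{n^2}+\frac{\|f\|_{L^4}^4}{n^3}.$$
By (2), each $g(x)$ is Gaussian with variance at most $q$. Wick's formula gives $\mathbb E\kappa\le Cq$. So the expectation is at most $C(q^{3/2}/n+q/n^2+n^{-3})$. This is $o(q^2)$, since $n^{3/2}q\to\infty$, and the claim follows.

Finally, $\|g\|_{L^2}^2$ is a nonnegative Gaussian quadratic form with mean $\sigma^2\rho$. By Chernoff's bound, it falls below $\varepsilon\sigma^2\rho$ with probability at most $\sqrt{e\varepsilon}$. Also $\hat\sigma^2=O_P(\sigma^2)$. So $\hat\theta/\theta_n$ is bounded away from zero in probability, and the threshold $\sqrt{\theta_n}$ has vanishing risk. ∎

#### 6.2.2 Proof of Theorem 1: Upper Bound

By compactness, it suffices to treat sequences with $(\theta_n,\lambda_n)\to(\theta,\lambda)\in[0,\infty]^2$. Let
$$z_{ij}=n^{-1/2}\sum_{k\ne i,j}F_{ik}F_{jk},\qquad\text{so that}\qquad\sqrt n\hat K_{ij}=\frac{n}{(n-2)\hat\sigma^2}\,z_{ij}.$$
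Under $Q$, $\mathbb Ee^{\eta z_{ij}}=(1-\eta^2/n)^{-(n-2)/2}$. A union bound gives $Q(\max z_{ij}>t+\frac12)\to0$. So the second condition in (1) has vanishing null probability. If $\theta=\infty$, Result 1 now finishes the proof. Assume that $\theta<\infty$.

Anderson's inequality and (K1) give, for every $x$,
$$\mathbb E\,h(|x-X_3|)^2\le\mathbb E\,h(\sqrt2|X_3|)=q. \tag{4}$$
By (2),
$$|\mathbb E[z_{12}\mid X]-\mu_{12}|\le n^{-1/2}\Big(2+\sum_{k>2}K_{1k}\Big).$$
For $i,j\in\{1,2\}$ and distinct $k,l>2$, we have $|\Sigma_{ik,jl}|\le K_{kl}+K_{il}$. So Wick's formula gives
$$\operatorname{Var}(z_{12}\mid X)\le2+\frac Cn\sum_{k\ne l,\ k,l>2}\big(K_{kl}^2+K_{1l}^2+K_{2l}^2\big).$$
Together with (4), these bounds show that
$$\mathbb E\big[\,|z_{12}-\mu_{12}|\ \big|\ X_1,X_2\big]\le C. \tag{5}$$

If $\lambda>0$, fix $\lambda'\in(0,\lambda)$. By Lemma 3(b), there are $\varepsilon>0$ and levels $u\ge(1+\varepsilon)t$ with $\binom n2p_u=\lambda'$. By (5), the expected number of pairs with $\mu_{ij}>u$ and $z_{ij}\le t+2$ tends to zero. By Lemma 3(c), the probability that no pair has $\mu_{ij}>u$ tends to $e^{-\lambda'}$.

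That last event depends only on $X$. So, by (3), the test (1) with a fixed threshold $\gamma$ has limiting risk at most
$$\Phi(-\gamma)+e^{-\lambda'}\Phi(\gamma-\theta).$$
If $\lambda=0$, this holds with $\lambda'=0$ by (3) alone. Let $\lambda'\to\lambda$. The infimum over $\gamma$ is then $\Psi(\theta,\lambda)$, and a diagonal choice of $\gamma_n$ attains it. ∎

#### 6.2.3 Proof of Theorem 1: Lower Bound

We may assume that $\theta$ and $\lambda$ are finite. Fix $\varepsilon\in(0,1/4)$.

**Step 1: Typical attributes.** Let $N$ and $\tilde N$ have zero diagonals and off-diagonal entries $K_{ij}$ and $K_{ij}^{0.7}$, respectively. Put
$$\bar\mu_{ij}=\mu_{ij}\mathbf 1\{\mu_{ij}\le1\},\qquad m(x)=\mathbb E[\bar\mu_{12}\mid X_1=x],\qquad\kappa_i=\sum_{j\ne i}\bar\mu_{ij}.$$
For a large constant $C_1$, let $\mathcal E$ be the set of $X$ with the following properties.

- **(E1)** $\max\mu_{ij}\le(1-2\varepsilon)t$.
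- **(E2)** The pairs with $\mu_{ij}>1$ form a matching $M_X$ of size at most $(\log n)^{C_1}$.
- **(E3)** $\|N\|_4\le n^{-0.3}$, $\|\tilde N\|_4\le n^{-0.01}$, and $\|\tilde N\|_2^2\le n^{0.2}$.
- **(E4)** $\sum_i\kappa_i\le C_1n$ and, for every $i$,
$$m(X_i)\le n^{-1/2},\qquad\kappa_i\le2\sqrt n,\qquad\sum_{j:\,|X_j|<|X_i|}\bar\mu_{ij}^2\le100 .$$

> **Lemma 4. [Typical Attributes]** $\liminf\Pr(\mathcal E)\ge\exp\{-(1-2\varepsilon)^{-C}\lambda\}$.

**Proof:** Lemma 3(b, c) gives this bound for (E1). We show that (E1) holds and another condition fails with probability $o(1)$.

For (E2), apply Markov's inequality, using $n^2b_1\le(\log n)^C$ and $n^3b_1^{8/5}\to0$.

For (E3), let $A_u$ be the adjacency matrix of the graph $\{\mu_{ij}>u\}$. On (E1),
$$K_{ij}^{\,s}=n^{-s/2}\int_0^tsu^{s-1}(A_u)_{ij}\,du\qquad(s>0,\ i\ne j). \tag{6}$$
For $u\ge u_0$, count closed walks of length four and apply Lemma 2(b):
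$$\mathbb E\|A_u\|_4\le n\,b_u^{2/3}+2n^{3/4}b_u^{2/5}+n^{1/2}b_u^{1/4}.$$
For $u=n^{-a}$, Lemma 3 gives $b_u\le n^{-\max(1.53-2.25a,\ 1-a)+o(1)}$. The resulting exponents are linear in $a$ on each side of $a=0.424$. So it suffices to evaluate them at $a=0$, $0.424$ and $0.95$. Uniformly on $[u_0,t]$, this yields
$$u\,\mathbb E\|A_u\|_4\le n^{0.195},\qquad u^{0.7}\,\mathbb E\|A_u\|_4\le n^{0.33},\qquad u^{1.4}n^2b_u\le n^{0.84},\qquad u^2b_u\le n^{-1.41}. \tag{7}$$
For $u<u_0$, use $\|A_u\|_4\le\|A_u\|_2\le n$. Now apply (6) with $s=1$, $0.7$ and $1.4$. The three quantities in (E3), restricted to (E1), have expectations at most $n^{-0.305+o(1)}$, $n^{-0.015+o(1)}$ and $n^{0.14+o(1)}$. Markov's inequality gives (E3).

For (E4), the last bound in (7), Minkowski's inequality and Lemma 2(b) give
$$\mathbb E\bar\mu_{12}^2\le n^{-1.4},\qquad\|m\|_{L^2}\le u_0+\int_{u_0}^1b_u^{4/5}\,du\le n^{-0.8+o(1)}. \tag{8}$$
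So $\sum\kappa_i$ has mean $O(n)$ and variance $o(n^2)$. The six-edge star gives
$$\|m\|_{L^6}\le u_0+\int_{u_0}^1b_u^{4/9}\,du\le n^{-0.68+o(1)} .$$
Hence $n\Pr(m(X_1)>n^{-1/2})\le n^{-0.08+o(1)}$.

Given $X_i$, each of the two remaining sums has independent terms in $[0,1]$. If $m(X_i)\le n^{-1/2}$, then $\kappa_i>2\sqrt n$ has probability at most $e^{-\sqrt n/3}$. By Lemmas 2(c) and 3(d), the last sum has conditional mean at most
$$n\Big(u_0^2+\int_0^12u\,\big(n^{-1.53}u^{-9/4}\big)^{2/3}\,du\Big)\le5n^{-0.02}.$$
By Chernoff's bound, it exceeds $100$ with probability at most $n^{-2}$. Take a union bound over $i$. ∎

**Step 2: Overlap of the weak similarities.** Let $X'$ be an independent copy of $X$, and mark its quantities with primes. Write $\mathbb E_*$ for expectation given $X,X'\in\mathcal E$. Put $\bar W=\sum_{i<j}\bar\mu_{ij}\bar\mu'_{ij}$.

> **Lemma 5. [Weak Overlap]** For every fixed $s>0$, $\mathbb E_*e^{s\bar W}\to e^{s\theta^2}$.

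**Proof:** We have $\mathbb E[\mu_{12};\mu_{12}>1]\le\sqrt n\,p_1=o(1/n)$, so $\mathbb E\bar W\to\theta^2$. By (8),
$$\operatorname{Var}\bar W\le n^2(\mathbb E\bar\mu_{12}^2)^2+n^3\|m\|_{L^2}^4\to0 .$$
Since $\Pr(\mathcal E)$ is bounded below, it remains to bound $\mathbb E[e^{s\bar W};X,X'\in\mathcal E]$ for every $s$. By symmetry and Cauchy–Schwarz, we may replace $\bar W$ by
$$W_1=\sum_{i<j}\bar\mu_{ij}\bar\mu'_{ij}\mathbf 1\{\bar\mu'_{ij}\le\bar\mu_{ij}\}.$$

Fix $X\in\mathcal E$ and label the vertices by increasing $|X_i|$. Reveal $X'_1,X'_2,\dots$ in turn. At step $i$, the sum $W_1$ increases by at most $\sum_{j<i}\bar\mu_{ij}^2\le100$. The conditional mean of the increase is at most $\sum_{j<i}\bar\mu_{ij}m(X'_j)$.

On $[0,100]$ we have $e^{2sy}\le1+C_sy$. So the usual exponential supermartingale gives
$$\mathbb E\big[e^{2sW_1-C_sV}\mid X\big]\le1,\qquad V=\sum_j\kappa_j\,m(X'_j).$$
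When $X'\in\mathcal E$, we have $V=\sum_j\kappa_j\min\{m(X'_j),n^{-1/2}\}$. Given $X$, the terms of this last sum are independent and lie in $[0,2]$. Their total mean is at most $C_1n\,\mathbb E\bar\mu_{12}=O(1)$. Hence $\mathbb E[e^{C_sV};X'\in\mathcal E\mid X]=O(1)$. Cauchy–Schwarz completes the proof. ∎

**Step 3: Products of likelihood ratios.** The error terms in Steps 3 and 4 are uniform over $X,X'\in\mathcal E$.

Let $\mathbf H$ be the $n^2\times n^2$ matrix with entry $H(ik,jl)$ in position $((i,j),(k,l))$. Then
$$\mathbf D:=\mathbf H-I=N\otimes I+I\otimes N+\mathbf R .$$
The three terms have disjoint supports. By (K3), $0\le\mathbf R\le C\tilde N\otimes\tilde N$ entrywise. The matrix $\mathbf D$ commutes with the swap $\mathbf S:(i,j)\mapsto(j,i)$. By (2), its restriction to skew-symmetric arrays is $\Delta:=\Sigma-I$.

The norm $\|\cdot\|_4$ is monotone on matrices with nonnegative entries. So (E3) gives
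$$\|\Delta\|_4\le2n^{1/4}\|N\|_4+C\|\tilde N\|_4^2=o(1). \tag{9}$$

Let $L_X$ be the density of $\mathcal N(0,\Sigma)$ with respect to $Q$. Gaussian integration and the bound $\|\Delta\Delta'\|_2\le\|\Delta\|_4\|\Delta'\|_4$ give
$$\mathbb E_Q[L_XL_{X'}]=\det(I-\Delta\Delta')^{-1/2}=\exp\{\tfrac12\operatorname{tr}(\Delta\Delta')+o(1)\}.$$
Put $W=\sum_{i<j}\mu_{ij}\mu'_{ij}$ and $\tilde W=\operatorname{tr}(\tilde N\tilde N')$. The matrices $\mathbf D$, $\mathbf D'$ and $\mathbf S$ have nonnegative entries, so
$$\tfrac12\operatorname{tr}(\Delta\Delta')=\tfrac14\operatorname{tr}\big(\mathbf D\mathbf D'(I-\mathbf S)\big)\le\tfrac14\operatorname{tr}(\mathbf D\mathbf D')\le W+C\tilde W^2 .$$
Hölder's inequality gives $\tilde W^{10/7}\le2n^{-1/7}W$, and (E3) gives $\tilde W\le n^{0.2}$. So $\tilde W^2\le2n^{-1/35}W$, and
$$\mathbb E_Q[L_XL_{X'}]\le\exp\{(1+o(1))W+o(1)\}. \tag{10}$$

**Step 4: Truncating the strong similarities.** Suppose that $F$ is centered Gaussian, with covariance within $o(1)$ of $I$ in operator norm. For any matching $M$ and numbers $|\eta_e|\le2t$,
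$$\log\mathbb E\exp\Big\{\sum_{e\in M}\eta_e(z_e-\mathbb Ez_e)\Big\}\le\big(\tfrac12+o(1)\big)\sum_{e\in M}\eta_e^2 . \tag{11}$$
Indeed, $\sum\eta_ez_e=F^\top BF$ for a symmetric $B$ with $2\|B\|_2^2\le\sum\eta_e^2$. Each edge variable occurs in at most two products, so $B$ has operator norm at most $2t/\sqrt n$. Whitening and diagonalizing gives (11).

Let $t'=(1-\varepsilon)t$ and $\Gamma_X=\{z_e\le t'\text{ for all }e\in M_X\}$. By (2), (K3) and (E3),
$$\mathbb E[z_{ij}\mid X]=(1-2/n)\mu_{ij}+O\big(n^{-1/2}(\tilde N^2)_{ij}\big)=\mu_{ij}+o(1).$$
So (E1), (E2) and (11) give $P(\Gamma_X\mid X)\to1$.

Now normalize $L_XL_{X'}\,dQ$ to a probability measure. It is centered Gaussian with covariance $(\Sigma^{-1}+\Sigma'^{-1}-I)^{-1}$. By (9), this is within $o(1)$ of $I+\Delta+\Delta'$ in Frobenius norm. Under this measure, $z_e$ therefore has mean $\mu_e+\mu'_e+o(1)$.

Apply (11) on $M=M_X\cap M_{X'}$, with $\eta_e=-(\mu_e+\mu'_e-t')_+$. The normalized measure of $\Gamma_X$ is at most
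$$\exp\Big\{-\tfrac12\sum_{e\in M}(\mu_e+\mu'_e-t')_+^2+o(\log n)\,|M|\Big\}.$$
For $\mu,\mu'\ge0$, we have
$$\mu\mu'-\tfrac12(\mu+\mu'-t')_+^2\le\tfrac12t'^2=2(1-\varepsilon)^2\log n .$$
Combining these bounds with (10) gives
$$\mathbb E_Q[L_XL_{X'};\Gamma_X\cap\Gamma_{X'}]\le\exp\{(1+o(1))\bar W+Z+Z'+o(1)\}, \tag{12}$$
where
$$Z=\sum_{e\in M_X}\Big[2t\,\bar\mu'_e+(1-\varepsilon)(\log n)\mathbf 1\{\mu'_e>1\}\Big]$$
and $Z'$ is defined symmetrically.

Since $M_X$ is a matching, the terms of $Z$ are independent given $X$. With $s=2+\varepsilon$, we have $s(1-\varepsilon)<2$. So, for $X\in\mathcal E$,
$$\mathbb E[e^{sZ}\mid X]\le\big(1+e^{2st}\,\mathbb E\bar\mu_{12}+n^{s(1-\varepsilon)}p_1\big)^{|M_X|}=1+o(1).$$
As $Z\ge0$ and $\Pr(\mathcal E)$ is bounded below, $\mathbb E_*e^{sZ}\to1$. The same holds for $Z'$.

**Step 5: Conclusion.** Let $\tilde L=\mathbb E[L_X\mathbf 1_{\Gamma_X}\mid X\in\mathcal E]$, where the average is over $X$. Apply Hölder's inequality to (12) with exponents $s/(s-2)$, $s$ and $s$. By Lemma 5,
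$$\limsup\mathbb E_Q\tilde L^2\le e^{\theta^2}.$$

For $B>0$, let $\psi_B(y)=\min\{B,e^{\theta y-\theta^2/2}\}$. By (3) and Step 4, $\mathbb E_Q[\tilde L\psi_B(S)]\to\mathbb E\psi_B(G+\theta)$. Hence
$$\limsup\mathbb E_Q\big(\tilde L-\psi_B(S)\big)^2\le e^{\theta^2}-2\,\mathbb E\psi_B(G+\theta)+\mathbb E\psi_B(G)^2 .$$
The right side tends to zero as $B\to\infty$. Therefore
$$\tilde L-e^{\theta S-\theta^2/2}\to0\quad\text{in $Q$-probability.} \tag{13}$$

Finally, $dP/dQ\ge\Pr(\mathcal E)\tilde L$ and $R_n=\mathbb E_Q\min\{1,dP/dQ\}$. By Lemma 4 and (13),
$$\liminf R_n\ge\Psi\big(\theta,(1-2\varepsilon)^{-C}\lambda\big).$$
Let $\varepsilon\to0$. ∎

### 6.3 Supplementary Derivations

#### 6.3.1 Derivation of Result 2

The density of $X_1-X_2$ is $(4\pi r^2)^{-T/2}e^{-|x|^2/(4r^2)}$. As $r\to\infty$, dominated convergence and Lemma 1 give
$$\rho\sim q\sim(4\pi r^2)^{-T/2}\int_{\mathbb R^T}h(|x|)\,dx .$$
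By (K2), $d_t\sim\ell_n$.

If $\lambda<\infty$, then $\theta_n\to0$ and $r/\ell_n\to\infty$. Thus $p_t\sim(4\pi r^2)^{-T/2}\omega_T\ell_n^T$, and $\lambda_n\to\lambda$. If $\lambda=\infty$, the bounds $p_t\ge c\min\{1,(\ell_n/r)^T\}$ and $\rho\le Cr^{-T}$ give $\lambda_n\to\infty$. Apply Theorem 1. ∎

#### 6.3.2 Proof of Theorem 2

**The number of twins.** If $\tau=\infty$, then Lemma 3(a) gives $\lambda_n\to0$.

If $\tau=0$, then (K2) and radial monotonicity give
$$q\le n^{-2}+\Pr(K_{12}>n^{-2})\le n^{-2}+C^Tp_t .$$
So $p_t\ge n^{-3/2-o(1)}$, and $\lambda_n\to\infty$.

Let $0<\tau<\infty$. Pass to a subsequence on which $-\log h(\bar D)/\log n\to a\in[3/2,\infty]$. The variable $D^2/\bar D^2$ obeys a large deviation principle with speed $T$ and rate $\mathcal I/2$. Since $q=n^{-3/2+o(1)}$, (K2) and Laplace's method show that $a$ is finite and
$$\min_{x>0}\big\{ax^{\beta/2}+\tfrac\tau2\mathcal I(x)\big\}=\tfrac32 .$$
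The function in braces is convex in $\log x$. Its minimizer $x$ satisfies
$$w:=ax^{\beta/2}=\tau(1-x)/\beta .$$
Hence $\tau=\tau(x)$. Also $d_t^2/\bar D^2\to(2a)^{-2/\beta}=x_0(x)<1$. Therefore
$$\lambda_n=n^{2-E(x)+o(1)},\qquad E(x)=\tfrac12\tau(x)\,\mathcal I(x_0(x)).$$

As $x$ increases from $0$ to $1$, $\tau(x)$ increases from $0$ to $\infty$. Since $\mathcal I(x)/(1-x)$ decreases, $w$ increases from $0$ to $3/2$. If $w\le1/2$, then $x\le x_0<1$, so $E\le\tau\mathcal I(x)/2<3/2$. If $w\ge1/2$, substitution gives
$$E=\tfrac32-w+w\log(2w)+\tfrac12\tau x\,J\big(\tfrac2\beta\log(2w)\big),$$
with $J$ as in Lemma 3. This increases strictly with $x$, from $1$ to $\infty$. So $E=2$ has a unique root $x_*$. Thus $\lambda_n\to0$ if $\tau>\tau_*$, and $\lambda_n\to\infty$ if $\tau<\tau_*$. Theorem 1 and Result 1 give the statements about risk.

**Comparison with $P_\rho$.** Under $P_\rho$, the variance is $1+(n-2)\rho$ on transitive flows and $1-2\rho$ on cyclic flows. The cyclic part contributes $o_Q(1)$ to the log-likelihood ratio, because $n^2\rho^2\to0$. Expanding the transitive part gives
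$$dP_\rho/dQ=e^{\theta S-\theta^2/2}+o_Q(1).$$
These densities and their limit in law all have mean one, so the densities are uniformly integrable.

If $\tau>\tau_*$, then $\Pr(\mathcal E)\to1$ and $\mathbb E_Q\tilde L\to1$. Hence $\mathbb E_Q|dP/dQ-\tilde L|\to0$. By (13) and uniform integrability, $d_{\rm TV}(P,P_\rho)\to0$.

If $\tau<\tau_*$, there are events whose $P$-probability tends to one and whose $Q$-probability tends to zero. By uniform integrability, their $P_\rho$-probability also tends to zero. Thus $d_{\rm TV}(P,P_\rho)\to1$. ∎
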